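# When Is a Compositional Model of Belief Functions Determined by Its Marginals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek, Vejnarová and Daniel proved that a sequence of basic assignments is perfect exactly when its composition has all members of the sequence as marginals. We determine, for their operator of composition, when such marginals identify the model. Fix a system of variable sets and consider all models composed from assignments on subsets of these sets. The marginals on the system determine the model, for every choice of finite frames, if and only if the system satisfies an explicit condition that can be tested in polynomial time. The condition covers all decomposable systems, all two-dimensional systems, and many cyclic systems of unbounded dimension. We also prove that all perfect orderings of three assignments give the same model, and that this fails for four, in contrast to probability theory.

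**Keywords.** Belief function, basic assignment, operator of composition, perfect sequence, marginal problem, uniqueness.

## 1 Introduction

Compositional models describe a multidimensional object by a sequence of low-dimensional ones. They were brought into belief function theory by Jiroušek, Vejnarová and Daniel [7]. The main theorem of that paper says that a sequence $m_1,\dots,m_n$ is perfect if and only if every $m_j$ is a marginal of $m_1\triangleright\dots\triangleright m_n$. A perfect sequence thus gives *a* compositional solution of a marginal problem. The theorem does not say whether another way of composing the same information could give a different solution.

For probability distributions it cannot. A perfect sequence yields the extension of maximum entropy, so all perfect orderings give the same distribution (see [2] for this theory). For belief functions, later work has treated conditional independence [6, 10], decomposable models [3], and the relation to graphical models [4]. The closest results known to us concern reordering within decomposable models, where the orderings have the running intersection property; see [3], and [5] for a different operator. The entropy argument does not extend to arbitrary perfect sequences, because a focal element is not determined by its projections.

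The goal of this paper is to find the exact range in which uniqueness holds. The answer is the following condition on the variable sets. Remove any maximal set $K$. Then each remaining connected component must be attached to $K$ either at no more than two variables, or only at variables of a single set that meets the component.

Under this condition the theorem of [7] can be strengthened: a sequence is perfect if and only if its composition is *the only* model with the given marginals that can be composed on subsets of the given sets. If the condition fails, then on suitable frames there are two perfect orderings of one sequence, supported on such subsets, whose models are almost mutually singular.

Section 2 fixes the notation. Section 3 contains the basic properties of models and three examples of non-uniqueness. Section 4 treats two-dimensional models, which are the main difficulty on the positive side. The theorems are proved in Section 5.

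## 2 Notation

Let $N$ be a finite set of variables with finite nonempty frames $X_v$. For $K\subseteq N$ put $X_K=\prod_{v\in K}X_v$, where $X_\emptyset$ has one point. Projections of points and sets are written $z^K$ and $C^K$. The join of $A\subseteq X_K$ and $B\subseteq X_L$ is
$$A\otimes B=\{z\in X_{K\cup L}: z^K\in A,\ z^L\in B\}.$$
Unions of variable sets are often written by juxtaposition.

A *basic assignment* $m$ on $X_N$ is the law of a random nonempty set $R\subseteq X_N$. Sets of positive mass are *focal*. The marginal $m^K$ is the law of $R^K$.

**Definition 1** ([7], in terms of random sets). Let $\mu,\nu$ be basic assignments on $X_K,X_L$, and let $S=K\cap L$. Draw $A$ from $\mu$, and then draw $B$ from $\nu$ conditioned on $B^S=A^S$. If this condition has probability zero, put $B=A^S\times X_{L\setminus K}$. The *composition* $\mu\triangleright\nu$ is the law of $A\otimes B$.

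The set $A\otimes B$ has projections $A$ and $B$. Hence $\mu$ is a marginal of $\mu\triangleright\nu$, and $\mu\triangleright\nu=\mu$ if $L\subseteq K$. Repeated compositions are read from the left. A sequence $m_1,\dots,m_n$ is *perfect* if, for each $j\ge2$, the assignments $m_1\triangleright\dots\triangleright m_{j-1}$ and $m_j$ commute under $\triangleright$.

**Theorem A** ([7, Theorem 1]). *A sequence is perfect if and only if all its members are marginals of its composition.*

**Definition 2.** A *scheme* $\mathcal K$ is a family of sets with union $N$. A *face* is a subset of a member of $\mathcal K$. A *$\mathcal K$-model* is an assignment on $X_N$ of the form $\mu_1\triangleright\dots\triangleright\mu_r$, where each $\mu_i$ is an assignment on a face. The scheme is *rigid* if, for all finite frames, any two $\mathcal K$-models with the same marginals on the members of $\mathcal K$ are equal.

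Two distinct variables are *adjacent* if they lie in a common face. Connectedness refers to this adjacency. For $A\subseteq N$ we put $\mathcal K_A=\{K\cap A:K\in\mathcal K\}$.

For disjoint $I,J,S\subseteq N$ we write, following [6, 10], $I\perp J\mid S$ if $m^{IJS}=m^{IS}\triangleright m^{JS}$. By Definition 1 this is equivalent to the following two conditions:

* $R^{IJS}=R^{IS}\otimes R^{JS}$ almost surely;
* $R^{IS}$ and $R^{JS}$ are stochastically independent given $R^S$.

The relation is symmetric in $I,J$, and holds if one of them is empty.

## 3 Basic properties of models

The first lemma is the known semigraphoid property [6]. We include a short proof.

**Lemma 1.** *$I\perp JJ'\mid S$ holds if and only if both $I\perp J\mid S$ and $I\perp J'\mid SJ$ hold.*

*Proof.* The equality $R^{IJJ'S}=R^{IS}\otimes R^{JJ'S}$ implies, by projection, $R^{IJS}=R^{IS}\otimes R^{JS}$. Whenever the latter holds, $R^{IJS}\otimes R^{JJ'S}=R^{IS}\otimes R^{JJ'S}$. So the set equalities on the two sides are equivalent.

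When they hold, $R^{IJS}$ and the pair $(R^{IS},R^{JS})$ determine each other. Moreover $R^S$ is a function of $R^{JS}$, which is a function of $R^{JJ'S}$. The remaining assertion is therefore the chain rule for stochastic conditional independence. ∎

**Lemma 2.** *An assignment $m$ is a $\mathcal K$-model if and only if $N$ has an enumeration $v_1,\dots,v_r$, with initial segments $U_i=\{v_1,\dots,v_i\}$ and parent sets $P_i\subseteq U_{i-1}$, such that each $P_i\cup\{v_i\}$ is a face and*
$$v_i\perp U_{i-1}\setminus P_i\mid P_i. \tag{1}$$
*In that case $m=m^{P_1v_1}\triangleright\dots\triangleright m^{P_rv_r}$.*

*Proof.* Condition (1) says that $m^{U_i}=m^{U_{i-1}}\triangleright m^{P_iv_i}$. This gives sufficiency and the formula.

Conversely, consider a step in the construction of a model at which an assignment on $U$ is composed with one on a face $L$. The result is a marginal of $m$, so Definition 1 gives $L\setminus U\perp U\setminus L\mid L\cap U$. List $L\setminus U$ in any order. As parents of each element take $L\cap U$ together with the earlier elements of the list. Lemma 1 gives (1). ∎

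The next lemma is a counterpart of decomposition by clique separators [9].

**Lemma 3.** *Suppose that $N=A\cup B$, that $S=A\cap B$ is a face, and that every face lies in $A$ or in $B$. If $m$ is a $\mathcal K$-model, then $m=m^A\triangleright m^B$, where $m^A$ is a $\mathcal K_A$-model and $m^B$ is a $\mathcal K_B$-model. In particular, if $\mathcal K_A$ and $\mathcal K_B$ are rigid, so is $\mathcal K$.*

*Proof.* Take an enumeration from Lemma 2. Let $A_i,B_i,S_i$ be the intersections of $U_i$ with $A\setminus S$, $B\setminus S$ and $S$. We prove by induction that $A_i\perp B_i\mid S_i$, and we find parent sets for the induced enumerations of $A$ and $B$. The case $i=0$ is trivial.

By symmetry suppose that $P_i\cup\{v_i\}\subseteq A$. From (1) and Lemma 1,
$$v_i\perp (A_{i-1}S_{i-1})\setminus P_i\mid P_i,\qquad v_i\perp B_{i-1}\mid A_{i-1}S_{i-1}.$$
The first statement makes $P_i$ a parent set for $v_i$ in $A$. The second, together with the induction hypothesis, gives
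$$A_{i-1}v_i\perp B_{i-1}\mid S_{i-1}.$$
If $v_i\notin S$, the step is complete. If $v_i\in S$, Lemma 1 splits this statement into
$$A_{i-1}\perp B_{i-1}\mid S_i,\qquad v_i\perp B_{i-1}\mid S_{i-1}.$$
The former completes the induction. The latter makes $S_{i-1}$ a parent set for $v_i$ in $B$, since $S_i\subseteq S$ is a face. ∎

We now show that the following schemes are not rigid:
$$\mathcal S_0=\{abc,pa,pb,pc\},\qquad \mathcal S_1=\{abc,pac,pb\},\qquad \mathcal S_2=\{abc,pac,pbc\},$$
and, for each $k\ge3$, the scheme $\mathcal B_k$ of all $k$-element subsets of a $(k+1)$-element set. In the examples a variable and its value are denoted by the same letter.

**Example 1** (the scheme $\mathcal S_0$). Let $I=\{1,2,3\}$, $X_p=\{0,1\}$, $X_a=X_b=I$ and $X_c=I^3$. For $g\in I$ define a surjection $f_g:I^3\to I^2$ by
$$f_g(k,i,j)=\begin{cases}(i,j)&\text{if }k=g,\\ (g,g)&\text{if }k\ne g.\end{cases}$$
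Choose $g,A,B$ independently, with $g$ uniform on $I$ and with $A,B$ uniform on the four sets $\{1\},\{2\},\{3\},I$. Let $m$ be the law of
$$R=\{(p,a,b,c): (a,b)=f_g(c),\ \ p=1\Rightarrow(a,b)\in A\times B\}.$$
The projections $R^{pa},R^{pb},R^{abc},R^{pc}$ correspond one-to-one to $A$, $B$, $g$ and $Y=f_g^{-1}(A\times B)$, respectively. The projections $R^p,R^{ab},R^c$ are always the whole frames. Thus
$$m=m^{pa}\triangleright m^{pb}\triangleright m^{abc}.$$

The model $m'=m^{pc}\triangleright m^{abc}$ agrees with $m$ on $pc$ and $abc$. It is the law of
$$\{(p,a,b,c):(a,b)=f_{g'}(c),\ \ p=1\Rightarrow c\in Y\},$$
where $g'$ is an independent copy of $g$. Its projections on $pa$ and $pb$ correspond to the two projections $A',B'$ of $f_{g'}(Y)$.

If $g'=g$, then $(A',B')=(A,B)$. For fixed $g'\ne g$ there are two cases. With probability $1/4$ we have $(g,g)\in A\times B$, and then $A'=B'=I$. Otherwise $A'=B'=\{g'\}$.

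Since $g'$ is uniform, each of $A',B'$ is uniform on the four sets. So $m$ and $m'$ also agree on $pa$ and $pb$. They are different, because
$$\Pr(A=B)=\tfrac14,\qquad \Pr(A'=B')=\tfrac13\cdot\tfrac14+\tfrac23=\tfrac34 .\qquad\blacklozenge$$

**Example 2** (the scheme $\mathcal S_1$). Let $X_p=\{1,2,3\}$ and $X_a=X_b=X_c=\{0,1\}$. Let $Y\subseteq X_p$ equal $X_p$ with probability $1/4$, and each nonempty proper subset with probability $1/8$. Independently choose a uniformly random surjection $\varphi:X_p\to\{0,1\}$, and put $Z=\varphi(Y)$. Let $m$ be the law of
$$R=\{(p,a,b,c): a=\varphi(p),\ \ b=1\Rightarrow p\in Y,\ \ a\in Z\Rightarrow c=b\}.$$
Here $R^p=X_p$, and $R^{pa},R^{pb},R^{ab}$ correspond one-to-one to $\varphi,Y,Z$. Furthermore
$$R^{abc}=G(Z):=\{(a,b,c):a\in Z,\ c=b\}\cup\{(a,0,c):a\notin Z\}$$
is a function of $R^{ab}$, and $R=R^{pa}\otimes R^{pb}\otimes R^{abc}$. Hence $m=m^{pa}\triangleright m^{pb}\triangleright m^{abc}$.

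With $Y^*=Y\cup\varphi^{-1}(\{0,1\}\setminus Z)$ we have
$$R^{pac}=\{(p,a,c):a=\varphi(p),\ \ c=1\Rightarrow p\in Y^*\},\qquad R^{ac}=\{0,1\}^2.$$
So the model $m'=m^{pac}\triangleright m^{abc}$ is the law of $R^{pac}\otimes G(Z')$, where $Z'$ is an independent copy of $Z$. The projection of this set on $pb$ is $\{(p,b):b=1\Rightarrow p\in Y'\}$, where
$$Y'=Y^*\cap\varphi^{-1}(Z').$$

Fix $\varphi$, with fibres $\{i\}$ and $\{j,k\}$. The set $Y^*$ always contains $i$. It contains exactly one of $j,k$ with probability $1/2$, and both otherwise. The set $\varphi^{-1}(Z')$ equals $\{i\}$, $\{j,k\}$, $X_p$ with probabilities $1/4,1/4,1/2$. Therefore $|Y'|=1,2,3$ with probabilities $3/8,3/8,1/4$.

The unconditional law of $Y'$ is invariant under permutations of $X_p$, so it equals the law of $Y$. Thus $m$ and $m'$ agree on $pb$, as well as on $pac$ and $abc$.

Finally, $Z=\{\varphi(i)\}$ forces $Y^*=X_p$. But the event that $Z'=\{\varphi(i)\}$ and $Y^*\ne X_p$ has probability $1/8$. Hence $m\ne m'$. ♦

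**Example 3** (the schemes $\mathcal S_2$ and $\mathcal B_k$). Let all four frames be $\{0,1\}$. For bits $\alpha,\beta,\gamma,\delta$ with $\delta\le\alpha\beta\gamma$ put
$$C(\alpha,\beta,\gamma,\delta)=\{(0,a,b,c):c\le\gamma ab\}\cup\{(1,a,b,c):a\le\alpha,\ b\le\beta,\ c\le\delta ab\}.$$
Its projection on $ab$ is the whole frame. Other projections correspond one-to-one to the following data.

| projection on | $abc$ | $pab$ | $pac$ | $pbc$ | $pc$ |
|---|---|---|---|---|---|
| data | $\gamma$ | $\alpha,\beta$ | $\alpha,\gamma,\delta$ | $\beta,\gamma,\delta$ | $\gamma,\delta$ |

We always have $C=C^{pac}\otimes C^{pbc}$. If $\delta=\alpha\beta\gamma$, then also $C=C^{pab}\otimes C^{abc}$.

Let $\alpha,\beta$ be fair bits with $\Pr(\alpha=\beta=1)=t<1/2$. Let $\gamma$ be independent of them, with $\Pr(\gamma=1)=2/3$, and let $\delta=\alpha\beta\gamma$. The law $m$ of $C$ then satisfies $m=m^{pab}\triangleright m^{abc}$.

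The assignment $m'=m^{pac}\triangleright m^{pbc}$ arises by making $\alpha,\beta$ conditionally independent given $(\gamma,\delta)$. It agrees with $m$ on $pac$, $pbc$ and $abc$. It differs from $m$, because it gives positive mass to $C(1,1,1,0)$.

For $t=1/4$ the bits $\alpha,\beta$ are independent under $m$, so $m=m^{pa}\triangleright m^{pb}\triangleright m^{abc}$. Hence $\mathcal S_2$ is not rigid.

For $t=1/3$, the probability of $\alpha=\beta=1$ under $m'$ is
$$\frac13\cdot\frac14+\frac23\left(t+\frac{(1/2-t)^2}{1-t}\right)=\frac13 .$$
Both bits remain fair, so $m$ and $m'$ also agree on $pab$. Hence $\mathcal B_3$ is not rigid.

For $k>3$ keep $t=1/3$ and use additive secret sharing. Replace $p$ by bits $p_1,\dots,p_{k-2}$, and replace each focal set $C$ by its preimage under $p=p_1+\dots+p_{k-2}\pmod 2$. The representations $m=m^{pab}\triangleright m^{abc}$ and $m'=m^{pac}\triangleright m^{pbc}$ persist, with $p$ standing for all the new bits.

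A projection that omits some $p_i$ is determined by $C^{abc}$. A projection that omits $a$, $b$ or $c$ is determined by $C^{pbc}$, $C^{pac}$ or $C^{pab}$. So the two new models are distinct and have the same proper marginals. Hence $\mathcal B_k$ is not rigid. ♦

## 4 Properties of two-dimensional models

Let $F$ be a forest with vertex set $N$. Call a nonempty set $C\subseteq X_N$ *$F$-closed* if it is the join of its projections on the vertices and edges of $F$. For $s,t\in N$, possibly equal, define the relation
$$C_{st}=\{(z_s,z_t):z\in C\}.$$

Suppose that nonempty sets are given on the vertices and edges of $F$, and that each edge set projects onto the sets at its ends. Any admissible choice of values on a subtree can then be extended edge by edge. Consequently the join $C$ has the given sets as projections. Also, for $s,t$ in the same tree, $C_{st}$ is the relational product of the edge sets along the path from $s$ to $t$.

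For an assignment $m$ put
$$m_F(C)=\prod_{v\in N}m^v(C^v)\prod_{uv\in F}\frac{m^{uv}(C^{uv})}{m^u(C^u)\,m^v(C^v)} \tag{2}$$
if $C$ is $F$-closed and all the displayed projections are focal. Put $m_F(C)=0$ otherwise.

This is the law of the following construction. Root each tree anywhere and draw the root sets independently. Then draw the edge sets successively, each conditionally on the set at its end nearer the root, and take the join. Rooting at $u$ shows that the edge projections in different branches at $u$ are independent given $R^u$.

Write $H(m)=-\sum_C m(C)\log m(C)$. The next lemma is the entropy computation of Chow and Liu [1].

**Lemma 4.** *If every focal set of $m$ is $F$-closed, then*
$$H(m)\le\Phi(F):=\sum_{v\in N}H(m^v)-\sum_{uv\in F}\bigl(H(m^u)+H(m^v)-H(m^{uv})\bigr),$$
*with equality if and only if $m=m_F$.*

*Proof.* By (2), $\Phi(F)=-\sum_Cm(C)\log m_F(C)$. Apply Gibbs' inequality. ∎

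For singletons the closedness hypothesis is automatic. The following exchange lemma supplies it for general focal sets.

**Lemma 5.** *Let $T,T'$ be spanning trees on $N$, and let $m=m_T$ and $m'=m'_{T'}$ have the same marginals on all edges of $T\cup T'$. Let $e\in T\setminus T'$ and $e'\in T'\setminus T$. Suppose that $e$ lies on the $T$-path between the ends of $e'$, and that $e'$ lies on the $T'$-path between the ends of $e$. Then every focal set of $m$ is $(T-e+e')$-closed.*

*Proof.* For a relation $E$, let $E[I]$ be the image of a set $I$, and let $E[\xi]=E[\{\xi\}]$ be the row of $\xi$. Let $\mathcal L(E)$ be the family of all images $E[I]$. This is the row space of Boolean matrix theory [8]. Put
$$h(E,\xi)=|\{J\in\mathcal L(E):J\subseteq E[\xi]\}|.$$

Let $\alpha=(s,t)$ range over the four orientations of $e$ and $e'$. If $\alpha$ orients $e'$, put $(m_\alpha,T_\alpha)=(m,T)$. Otherwise put $(m_\alpha,T_\alpha)=(m',T')$. The $T_\alpha$-path from $s$ to $t$ traverses the other of the two edges in some direction $\alpha^*=(s^*,t^*)$. The map $\alpha\mapsto\alpha^*$ exchanges the two edges and commutes with reversal, so it is a permutation.

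*Step 1: row spaces.* Let $C$ be focal for $m_\alpha$, and put $P=C_{ss^*}$, $E=C_{\alpha^*}$, $Q=C_{t^*t}$. Then
$$C_\alpha[I]=Q[E[P[I]]],$$
so $|\mathcal L(C_\alpha)|\le|\mathcal L(C_{\alpha^*})|$.

The expectation $\rho(\alpha)$ of $|\mathcal L(R_\alpha)|$ is the same under $m$ and $m'$. We obtain $\rho(\alpha)\le\rho(\alpha^*)$ for all four $\alpha$, and summation shows that all four are equalities. Hence $|\mathcal L(C_\alpha)|=|\mathcal L(E)|$ for every focal set $C$ of $m_\alpha$.

It follows that $J\mapsto Q[J]$ is a bijection from $\mathcal L(E)$ onto $\mathcal L(C_\alpha)$. It preserves unions, so it preserves inclusion in both directions. For $(\xi,\eta)\in P$ this gives
$$h(C_\alpha,\xi)=|\{J\in\mathcal L(E):J\subseteq E[P[\xi]]\}|\ \ge\ h(C_{\alpha^*},\eta), \tag{3}$$
with equality only if $E[P[\xi]]=E[\eta]$.

*Step 2: an auxiliary Markov chain.* Its states are the triples $(\alpha,W,\xi)$, where $\alpha=(s,t)$, the set $W$ is focal for $m^s$, and $\xi\in W$. From such a state, draw $C$ from $m_\alpha$ conditioned on $C^s=W$. Then choose $\eta$ uniformly in $P[\xi]$ and move to $(\alpha^*,C^{s^*},\eta)$. Define
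$$g(\alpha,W,\xi)=\mathbb E\,[\,h(R_\alpha,\xi)\mid R^s=W\,].$$
This value is the same under $m$ and $m'$.

The path from $s$ to $s^*$ is trivial or lies in a branch at $s^*$ not containing the edge $\alpha^*$. So $P$ and $E$ are independent given $C^{s^*}$. Moreover $P$ determines $C^s$ and $C^{s^*}$, and $\eta$ is chosen using only $P$ and $\xi$. Therefore, given $P$ and $\eta$, the expectation of $h(E,\eta)$ is $g(\alpha^*,C^{s^*},\eta)$. Averaging (3) gives
$$g(\text{state})\ \ge\ \mathbb E\,g(\text{next state}). \tag{4}$$

*Step 3: every possible transition lies on a cycle.* A possible transition is witnessed by a focal set $C$ of one of the two models and a point $z\in C$ with $z_s=\xi$ and $z_{s^*}=\eta$. Join the projections of $C$ on the edges of the other model's tree. These projections are focal for that model's marginals, because the marginals agree. By (2), the join is focal for that model. It contains $z$ and has the same one-dimensional projections as $C$.

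For each of the four orientations $\beta$, with first vertex $v$, put $\sigma_\beta=(\beta,C^v,z_v)$. The two focal sets show that every transition $\sigma_\beta\to\sigma_{\beta^*}$ has positive probability. Since $\beta\mapsto\beta^*$ is a permutation, the given transition $\sigma_\alpha\to\sigma_{\alpha^*}$ lies on a cycle.

Thus every communicating class of this finite chain is closed. By (4), the minimum of $g$ on a class passes from a state to all its successors, so $g$ is constant on the class. Hence (4) is always an equality. It follows that (3) is an equality for every focal set $C$ of $m_\alpha$ and every $(\xi,\eta)\in P$. In particular,
$$E[\eta]=E[\eta']\quad\text{whenever }\eta,\eta'\in P[\xi]. \tag{5}$$

*Step 4: closedness.* Write $e'=xy$ and $e=uv$, with $(x,y)^*=(u,v)$. Let $C$ be focal for $m$, and let $z$ satisfy $z^f\in C^f$ for all $f\in T-e+e'$.

The $T$-paths from $x$ to $u$ and from $y$ to $v$ avoid $e$. Hence $(z_x,z_u)\in C_{xu}$ and $(z_y,z_v)\in C_{yv}$. Since $z^{e'}\in C^{e'}$, there is $w\in C$ with $w_x=z_x$ and $w_y=z_y$.

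By (5) for $(x,y)$, the values $w_u$ and $z_u$ have the same row in $C_{uv}$. So $(z_u,w_v)\in C_{uv}$. By (5) for $(y,x)$, the values $w_v$ and $z_v$ have the same row in $C_{vu}$. So $(z_u,z_v)\in C_{uv}$. As $C$ is $T$-closed, $z\in C$. ∎

**Lemma 6.** *Every scheme whose faces have at most two elements is rigid.*

*Proof.* By Lemma 3 with $S=\emptyset$, we may assume that the adjacency graph is connected. By Lemma 2, every model $m$ equals $m_F$ for the forest $F$ that joins each variable to its parent, if it has one.

If $u,v$ lie in different trees of $F$, then $R^{uv}=R^u\times R^v$ with independent factors. Adding the edge $uv$ therefore does not change (2). So $F$ can be enlarged to a spanning tree of the adjacency graph.

Let $m,m'$ be models with the same marginals on the scheme. Choose spanning trees of the adjacency graph with $m=m_T$ and $m'=m'_{T'}$ such that $|T\setminus T'|$ is least. Suppose that there is an edge $e\in T\setminus T'$. The $T'$-path between its ends contains an edge $e'$ joining the two components of $T-e$. This pair satisfies the assumptions of Lemma 5, and these assumptions are symmetric in the two models.

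The function $\Phi$ is the same for both models. By Lemmas 4 and 5,
$$H(m)+H(m')\le\Phi(T-e+e')+\Phi(T'-e'+e)=\Phi(T)+\Phi(T')=H(m)+H(m').$$
Hence $H(m)=\Phi(T-e+e')$, and so $m=m_{T-e+e'}$. This contradicts minimality. Thus $T=T'$ and $m=m'$. ∎

## 5 Uniqueness of compositional models

Let $K$ be a maximal face and $D$ a connected component of $N\setminus K$. Write $\partial D$ for the set of elements of $K$ adjacent to some element of $D$.

**Definition 3.** A scheme satisfies the *attachment condition* if, for all such $K$ and $D$, either $|\partial D|\le2$ or $\partial D\cup\{d\}$ is a face for some $d\in D$.

The condition can be tested in polynomial time, by computing the components once for each maximal member of the scheme.

**Theorem 1.** *A scheme is rigid if and only if it satisfies the attachment condition.*

*Proof.* **Sufficiency.** We first show that, in the situation of Lemma 3, the condition passes from $\mathcal K$ to $\mathcal K_A$. By symmetry it then also passes to $\mathcal K_B$.

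Let $K'$ be a maximal face of $\mathcal K_A$, and let $D'$ be a component of $A\setminus K'$ with $|\partial D'|\ge3$. Choose a maximal face $K\supseteq K'$ of $\mathcal K$, so that $K\cap A=K'$. Let $D$ be the component of $N\setminus K$ containing $D'$. A path can leave and re-enter $A$ only through $S$, whose elements are pairwise adjacent. Hence $D\cap A=D'$.

Since $\partial D'\subseteq\partial D$, there is $d\in D$ such that $\partial D'\cup\{d\}$ is a face. If $d\in A$, we are done. Otherwise this face lies in $B$, so $\partial D'\subseteq S$. A path in $D$ from $D'$ to $d$ contains some $s\in S$. Then $s\in D'$, and $\partial D'\cup\{s\}\subseteq S$ is a face, as required.

Now use induction on $|N|$. If $N$ is a face, rigidity is trivial. If all faces have at most two elements, apply Lemma 6. Otherwise take a maximal face $K$ with $|K|\ge3$ and a component $D$ of $N\setminus K$. The attachment condition and the maximality of $K$ give $\partial D\ne K$. Thus $A=D\cup\partial D$ and $B=N\setminus D$ are proper subsets of $N$, and they satisfy the assumptions of Lemma 3. Both $\mathcal K_A$ and $\mathcal K_B$ are rigid by induction, so $\mathcal K$ is rigid.

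**Necessity.** Suppose that $K$ and $D$ violate the condition. Call $L\subseteq\partial D$ *covered* if $L\cup\{d\}$ is a face for some $d\in D$. All singletons are covered, $\partial D$ is not, and $|\partial D|\ge3$.

Choose a minimal uncovered set. If it has only two elements, add a third element of $\partial D$. Call the result $M$. With a new variable $p$, define a scheme on $M\cup\{p\}$ by
$$\mathcal K^*=\{M\}\cup\{L\cup\{p\}:L\subseteq M\text{ is covered}\}.$$
If no element was added, $\mathcal K^*$ has the same faces as $\mathcal B_{|M|}$. Otherwise zero, one or two pairs in $M$ are covered, and up to renaming $\mathcal K^*$ has the same faces as $\mathcal S_0$, $\mathcal S_1$ or $\mathcal S_2$. By Examples 1–3, there are two different $\mathcal K^*$-models with the same marginals on $\mathcal K^*$.

Transfer both to $N$ as follows. Keep the variables of $M$, make every variable of $D$ an exact copy of $p$, and give all other variables one-point frames. This map of configurations is injective, so the transferred assignments are different.

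For a face $L$ of $\mathcal K$, let $L^*$ be $L\cap M$, with $p$ added if $L$ meets $D$. Then $L^*$ is a face of $\mathcal K^*$. The transferred projection on $L$ is determined by the original projection on $L^*$. So the transferred assignments have the same marginals on $\mathcal K$.

It remains to check that each is a $\mathcal K$-model. Take its enumeration of $M\cup\{p\}$ from Lemma 2 and modify it as follows.

* The parent set $P$ of $p$ is covered. Replace $p$ by an element $d\in D$ for which $P\cup\{d\}$ is a face.
* Immediately after $d$, list the rest of $D$ so that each element is adjacent to an earlier element of $D$. Take that earlier element as its only parent.
* If $v\in M$ has a parent set $P$ containing $p$, then $(P\setminus\{p\})\cup\{v\}$ is covered. Replace $p$ in $P$ by an element of $D$ witnessing this. Leave the other parent sets unchanged.
* Put the variables with one-point frames last, without parents.

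Each variable forms a face with its parents. Condition (1) holds trivially for a constant variable and for an exact copy of a parent. For the other variables it is the original condition (1), with $p$ renamed and repeated. Lemma 2 completes the proof. ∎

**Remark.** Every scheme with the running intersection property is rigid, by repeated use of Lemma 3, and so satisfies the attachment condition. The condition also holds for cyclic schemes of any dimension. An example is a ring of arbitrarily large sets in which consecutive sets share one variable and all other pairs are disjoint.

We can now strengthen Theorem A and show that the range of the stronger statement is exact.

**Theorem 2.** *Let $\mathcal K=\{K_1,\dots,K_n\}$ be a scheme.*

(i) *Suppose that $\mathcal K$ satisfies the attachment condition, and let $m_j$ be a basic assignment on $X_{K_j}$ for each $j$. Then $m_1,\dots,m_n$ is perfect if and only if the set of $\mathcal K$-models with marginals $m_1,\dots,m_n$ is exactly*
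$$\{m_1\triangleright\dots\triangleright m_n\}.$$
*In particular, all perfect orderings give the same model. This remains true if arbitrary marginals of the $m_j$ are inserted into the orderings.*

(ii) *Suppose that $\mathcal K$ does not satisfy the condition, and let $\varepsilon>0$. Then, on suitable finite frames, there is a sequence of assignments on faces of $\mathcal K$, including all the $K_j$, with two perfect orderings whose compositions are at total variation distance greater than $1-\varepsilon$.*

*Proof.* Assertion (i) follows from Theorem A and Theorem 1.

For (ii), Theorem 1 gives different $\mathcal K$-models $\mu,\mu'$ with the same marginals on $\mathcal K$. Replace each frame $X_v$ by its $q$-th Cartesian power. Let $m$ and $m'$ be the laws of the Cartesian product of $q$ independent random sets drawn from $\mu$ and from $\mu'$, respectively.

Projections and joins act factor by factor, and a product of nonempty sets determines its factors. So condition (1) is preserved, and $m,m'$ are $\mathcal K$-models with the same marginals on $\mathcal K$. Choose $C$ with $\mu(C)\ne\mu'(C)$. The law of large numbers, applied to the frequency of $C$ among the factors, shows that $\frac12\sum_E|m(E)-m'(E)|$ tends to $1$ as $q\to\infty$. Fix $q$ for which it exceeds $1-\varepsilon$.

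By Lemma 2, each of $m,m'$ is the composition of a list of its own marginals on faces. Write the list for $m$, then the list for $m'$, then the common marginals on $K_1,\dots,K_n$. The composition is $m$, because the first list already covers $N$. After exchanging the first two lists, the composition is $m'$. Every member is a marginal of both models, so both orderings are perfect by Theorem A. ∎

The last theorem concerns permutations alone, with no inserted marginals and no assumption on the variable sets.

**Theorem 3.** *All perfect orderings of at most three basic assignments give the same model. There is a perfect sequence of four assignments, on four variables, whose reverse is perfect and gives a different model.*

*Proof.* The first two members of a perfect sequence commute. So it suffices to compare
$$m=m_1\triangleright m_2\triangleright m_3\quad\text{and}\quad m'=m_1\triangleright m_3\triangleright m_2,$$
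where $m_j$ is defined on $X_{K_j}$ and both orderings are perfect. By Theorem A, both models have the marginals $m_1,m_2,m_3$.

Let $V$ be the set of variables lying in at least two of the $K_j$. Apply Lemma 3 to split off $K_1$, $K_2$ and $K_3$ in turn, each time removing the variables of $K_j\setminus V$. This shows that it suffices to prove $m^V=m'^V$. Put $L_j=K_j\cap V$. Definition 1 and Lemma 1 give
$$m^V=m_1^{L_1}\triangleright m_2^{L_2},\qquad m'^V=m_1^{L_1}\triangleright m_3^{L_3}.$$

Encode $z\in X_V$ injectively by three new variables $y_{ij}=z^{K_i\cap K_j}$, where $1\le i<j\le3$. The three pairs of new variables encode $z^{L_1}$, $z^{L_2}$ and $z^{L_3}$. Hence the images of $m^V$ and $m'^V$ have the same two-dimensional marginals.

The first image satisfies $y_{13}\perp y_{23}\mid y_{12}$, and the second satisfies $y_{12}\perp y_{23}\mid y_{13}$. So both are models of the scheme formed by the three pairs. They are equal by Lemma 6.

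For four assignments take $m^{pa},m^{pb},m^{abc},m^{pc}$ from Example 1. This sequence composes to $m$, and its reverse composes to $m'\ne m$. Both are perfect by Theorem A. ∎

## 6 Conclusions

The characterization in [7] says that a perfect model reproduces the assignments from which it is built. We have shown that the attachment condition describes exactly the schemes on which, for all finite frames, these marginals also determine the model among all compositions on faces. Outside this class, the order of composition can carry information that is absent from the marginals. Four assignments suffice for this to happen between two perfect orderings, and three do not.

Two finer questions remain open. The first is the classification for prescribed frames. The counterexamples for Theorem 1 use at most 27 values per variable, and we do not know whether binary frames admit more rigid schemes. The second is to decide, for a fixed list of four or more sets violating the attachment condition, whether permutations of that list alone can give different perfect models.
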